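# Honest Credible Sets for Sparse Count Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider independent Poisson counts, most of them zero, whose means are given a global-local gamma prior with tail index $a$ and a hyperprior on the global parameter. Paul and Chakrabarti studied such priors with $a>1$ for detecting hotspots. In their setting even the Bayes Oracle misses every hotspot that records no event. We ask whether the posterior accounts honestly for what has been missed. We study credible sets defined by power divergences of order $q\in[0,1]$. These include the likelihood region ($q=0$), the Hellinger ball around the data ($q=1/2$), and the upper credible bound for the total intensity of the regions with no events ($q=1$). When the expected number of nonzero counts diverges, these sets have at least nominal asymptotic coverage for all quasi-sparse means **if and only if $a>1+q$**. No inflation of the radius and no self-similarity condition is needed, and the size adapts to the sparsity. We also find the exact inflation that heavier tails require. For the horseshoe it is $2$ when $q=1$, and no constant suffices when $q=0$. For $q>0$ and $a\ge1$ we obtain the exact limit of the worst-case coverage when only the expected number of nonzero counts is restricted.

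***Keywords:*** Quasi-sparse count data, one-group prior, frequentist coverage, missing mass, power divergence, horseshoe prior

## 1 Introduction

Global-local shrinkage priors are a standard way to model a long vector of parameters, most of which are negligible. One of their attractions is that the posterior comes with its own statement of uncertainty. For normal means, van der Pas, Szabó and van der Vaart (2017) proved that horseshoe credible balls cover the truth under two conditions. The radius must be multiplied by a sufficiently large constant, and the truth must satisfy an excessive-bias restriction (see also Belitser and Nurushev, 2020). Some restriction on the truth is unavoidable in that model (Li, 1989; Nickl and van de Geer, 2013).

Now suppose that $Y_i\sim Poi(\theta_i)$, $i=1,\dots,n$, are independent counts of a rare event in $n$ regions. Writing $\vartheta$ for the mean vector regarded as random, Datta and Dunson (2016) introduced the hierarchy
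$$\vartheta_i\mid\lambda_i,\tau\overset{ind}{\sim}Ga(\alpha,\lambda_i^2\tau^2),\qquad \lambda_i^2\overset{iid}{\sim}\pi_1,\qquad \tau^2\sim\pi_2, \tag{1}$$
where the second argument of $Ga$ is the scale. Hamura, Irie and Sugasawa (2022) determined how the tail of $\pi_1$ affects the posterior mean at a large count. Paul and Chakrabarti (2024) took
$$\pi_1(\lambda^2)=K(\lambda^2)^{-a-1}L(\lambda^2) \tag{2}$$
with $L$ slowly varying. They showed that a testing rule based on this prior has Bayes risk within a constant factor of the Bayes Oracle of a two-group model.

Three features of their result suggest a further question. The risk of their Oracle comes, to first order, from hotspots with a zero count. Their bound holds for every choice of $\tau\to0$. Their proof needs $a>1$, which excludes the horseshoe. Does the posterior know how much intensity lies in the regions where nothing was seen, and do $\tau$ and $a$ matter for this?

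We show that both matter. When few counts are nonzero, the posterior removes $\min(Y_i,a)$ from each count. A learned global parameter hands exactly this amount to the empty regions (Theorem 6). The true intensity of the empty regions is about the number of counts equal to one (Good, 1953). The transfer is therefore always sufficient, to first order, precisely when $a\ge1$.

Coverage without inflation is decided at second order, and Theorem 1 shows that the exact condition is $a>1+q$. For likelihood regions this is $a>1$, the class of Paul and Chakrabarti. Theorem 3 gives the sharp inflation factors, and Theorem 4 gives the worst-case coverage.

Moving a fixed discount from seen to unseen categories is known as absolute discounting (Ney, Essen and Kneser, 1994). For discounts below one it arises from Pitman–Yor priors (Teh, 2006). Frequentist bounds for the missing mass are given by Esty (1983) and Ben-Hamou, Boucheron and Ohannessian (2017). The closest Bayesian result known to us is that of Colombi, Beraha, Durante and Favaro (2026). They prove frequentist validity of credible bounds for a different quantity, the largest unseen probability, under species and feature sampling priors. For sparse Poisson means, Yano, Kaneko and Komaki (2021) obtained exact minimax Kullback–Leibler risks. We know of no earlier coverage theorem for the priors (1).

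Sections 2 and 3 describe the mean vectors and the credible sets. Section 4 states the results, Section 5 discusses their limits, and Section 6 contains the proofs.

### 1.1 Notation

We write $x\wedge y=\min(x,y)$, $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. The relation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ is bounded away from $0$ and $\infty$. The letter $C$ denotes a constant that may change from line to line. The variable $G_u$ has law $Ga(u,1)$, with $G_0=0$. The level $\gamma\in(0,1)$ is fixed, and $z_\gamma=\Phi^{-1}(1-\gamma)$. The symbol $\mathbb E_x$ refers to a single count $Y\sim Poi(x)$. The symbols $o_p$ and $O_p$ refer to data drawn from $P_\theta$, followed where relevant by a draw from the posterior.

## 2 Quasi-sparse means and the missed intensity

The true vector $\theta\in[0,\infty)^n$ is nonrandom and depends on $n$. Let $N$, $N_1$ and $N_2$ be the numbers of counts that are at least $1$, equal to $1$, and at least $2$. We measure sparsity by
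$$s=s(\theta)=\mathbb E_\theta N=\sum_{i=1}^n(1-e^{-\theta_i}).$$
We call a sequence of mean vectors

* *thin* if $s\to\infty$ and $s=o(n)$;
* *quasi-sparse* if $s\to\infty$ and there are sets $J_n$ with $|J_n|=o(n)$ and $\sum_{i\notin J_n}\theta_i=o(s)$;
* *nearly black* if $s\to\infty$ and only $o(n)$ coordinates are nonzero.

Each class contains the next. None imposes upper or lower bounds on the individual signals.

Paul and Chakrabarti draw $\theta_i$ from $(1-p)Ga(\alpha,\beta)+pGa(\alpha,\beta+\delta)$, with $\alpha,\delta$ fixed, $p\to0$ and $\beta=o(p)$. If $np\to\infty$, such draws are quasi-sparse in probability, with $s\asymp np$. Their Oracle eventually flags exactly the nonzero counts. Hence the *missed intensity* $\sum_i\theta_i\mathbf 1\{Y_i=0\}$ is the expected number of events in the next period in the regions that the Oracle does not flag.

## 3 Credible sets using one-group priors

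We use the full Bayes posterior $\Pi(\cdot\mid Y)$ from (1) and (2), with any fixed $a,\alpha>0$. We write $t=\tau^2$. The following is assumed throughout.

**Assumption 1.**

(A1) $L$ is positive and bounded, and has a limit in $(0,\infty)$ at infinity.

(A2) $\mathbb E\lambda^{-2\epsilon_0}<\infty$ for some $\epsilon_0\in(0,\alpha]$.

(A3) $\pi_2$ is a probability density, and $t^{1-c}\pi_2(t)$ has a limit in $(0,\infty)$ as $t\to0$, for some $c>0$.

Condition (A1) is that of Paul and Chakrabarti. The three parameter beta and generalized double Pareto priors satisfy (A1) and (A2). This includes the horseshoe, which has $a=1/2$. A half-Cauchy prior on $\tau$ has $c=1/2$, and a uniform or exponential prior on $\tau^2$ has $c=1$.

The power divergences of Cressie and Read (1984) are defined by $d_q(0,x)=x$ and, for $y\ge1$,
$$d_q(y,x)=x+\frac{1-q}{q}\,y-\frac1q\,y^{1-q}x^q\quad(0<q\le1),\qquad d_0(y,x)=x-y+y\log\frac yx .$$
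Put $T_q(x)=\sum_i d_q(Y_i,x_i)$, and let $R_q$ be the posterior $(1-\gamma)$-quantile of $T_q(\vartheta)$. The credible set with inflation factor $\Lambda$ is
$$\mathcal C_q(\Lambda)=\{x\in[0,\infty)^n:\ T_q(x)\le\Lambda R_q\},\qquad \mathcal C_q=\mathcal C_q(1).$$
Three cases are of particular interest.

* $\mathcal C_0$ is a likelihood region. It has the smallest prior probability among credible sets of its level (Evans, Guttman and Swartz, 2006).
* $T_{1/2}(x)=\|\sqrt x-\sqrt Y\|^2$, so $\mathcal C_{1/2}$ is a Euclidean ball on the variance-stabilized scale.
* $T_1(x)=\sum_i x_i\mathbf 1\{Y_i=0\}$, so $R_1$ is the usual upper credible bound for the missed intensity.

Under the prior, $\vartheta_i=tW_i$, where the $W_i$ are independent copies of $W=\lambda^2G_\alpha$. The density of $W$ is $w^{-a-1}\ell(w)$, where
$$\ell(w)=K\,\mathbb E[G_\alpha^aL(w/G_\alpha)].$$
The function $\ell$ is bounded and has a limit $\ell_\infty>0$ at infinity. For $a>1$ we put $\mu=\mathbb EW$.

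## 4 Theoretical Results

Subsection 4.1 gives the results on coverage. They rest on the posterior concentration result of Subsection 4.2 and the expansion of Subsection 4.3.

### 4.1 Results on coverage under sparsity

**Theorem 1.** *Let $q\in[0,1]$.*

*(a) If $a>1+q$, then $\liminf_n P_\theta(\theta\in\mathcal C_q)\ge1-\gamma$ along every quasi-sparse sequence.*

*(b) If $a\le1+q$, then $P_\theta(\theta\in\mathcal C_q)\to0$ along some nearly black sequence.*

*(c) For every $a>0$ and every thin sequence, $R_q=O_p(s)$ if $q>0$, and $R_0=O_p(s\log(n/s))$.*

Since the sequence in (a) is arbitrary, the coverage is uniform. For example, it holds uniformly over $\{\|\theta\|_0\le k_n,\ s(\theta)\ge\underline s_n\}$ whenever $k_n=o(n)$ and $\underline s_n\to\infty$, however slowly.

**Remark 2.** The order $s$ of the squared Hellinger radius cannot be improved. Put the uniform prior on $\{1,4\}^k\times\{0\}^{n-k}$, where $s\asymp k$. The coordinates are independent a posteriori. A fixed fraction of the first $k$ have $Y_i=2$, and both values then retain posterior probability bounded away from zero. So every estimator has squared Hellinger loss at least a constant times $k$, with probability tending to one. No honest set can therefore have squared diameter $o_p(k)$ uniformly on these vectors.

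The next theorem gives the price of a heavier tail.

**Theorem 3.** *(a) Let $q\in(0,1]$, and put*
$$\Lambda^*=1\quad(a\ge1),\qquad \Lambda^*=\Big\{1-\frac{\Gamma(1-a+q)}{\Gamma(1-a)}\Big\}^{-1}\quad(a<1).$$
*If $\Lambda>\Lambda^*$, the coverage of $\mathcal C_q(\Lambda)$ tends to $1$ along every thin sequence. If $\Lambda<\Lambda^*$, it tends to $0$ along every thin sequence with $\max_i\theta_i\to0$.*

*(b) If $a>1$ and $\Lambda>1$, the coverage of $\mathcal C_0(\Lambda)$ tends to $1$ along every thin sequence. If $a=1$ and $\Lambda<2$, or if $a<1$ and $\Lambda$ is arbitrary, it tends to $0$ along some nearly black sequence.*

A thin vector may be spread over all $n$ regions. To describe uninflated sets in this larger class, define for $a\ge1$ and $q\in(0,1]$
$$\rho_q(u)=\begin{cases}\Gamma(q)/\log(1/u), & a=1,\\ \ell_\infty\mu^{-a}\,\Gamma(1+q-a)\,u^{a-1}, & 1<a<1+q,\\ \ell_\infty\mu^{-a}\,u^q\log(1/u), & a=1+q,\\ \mu^{-1-q}\,\mathbb E(W^{1+q})\,u^q, & a>1+q.\end{cases}$$

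**Theorem 4.** *Let $a\ge1$, $q\in(0,1]$, $\underline s_n\to\infty$ and $\underline s_n\le s_n=o(n)$. Suppose that*
$$\Delta_n=q^{-1}\sqrt{s_n}\,\{\rho_q(s_n/n)-(s_n/n)^q\}\to\Delta\in[0,\infty].$$
*Then*
$$\inf_{\underline s_n\le s(\theta)\le s_n}P_\theta(\theta\in\mathcal C_q)\to\Phi(z_\gamma-\Delta),$$
*and the constant vector with $s(\theta)=s_n$ attains this limit. If $q=1$ and $c\ge1$, the restriction $s(\theta)\ge\underline s_n$ can be dropped.*

For $a>1$ with $a\ne1+q$, nominal coverage thus holds exactly when $s_n=o(n^{2m/(2m+1)})$, where $m=q\wedge(a-1)$. For $a=1$ it holds exactly when $s_n=o(\log^2n)$. Table 1 collects the main cases.

**Table 1.** The three principal credible sets.

| Credible set | Honest for all quasi-sparse means | Critical $\Lambda$ for the horseshoe | Range with $\Delta=0$ when $a>1+q$ |
|---|---|---|---|
| Likelihood region | iff $a>1$ | $\infty$ | not covered by Theorem 4 |
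| Hellinger ball | iff $a>3/2$ | $(1-\pi^{-1/2})^{-1}\approx2.29$ | $s_n=o(n^{1/2})$ |
| Missed intensity | iff $a>2$ | $2$ | $s_n=o(n^{2/3})$ |

If an unspecified inflation is allowed, as in the normal means literature, any centre may be used, including the posterior mean of $\sqrt\vartheta$.

**Corollary 5.** *Let $a>0$, let $\hat x=\hat x(Y)\in\mathbb R^n$ be any statistic, and let $\hat r$ be the posterior $(1-\gamma)$-quantile of $\|\sqrt\vartheta-\hat x\|$. There is a constant $\Lambda$, depending only on the prior and $\gamma$, such that $P_\theta(\|\sqrt\theta-\hat x\|\le\Lambda\hat r)\to1$ along every thin sequence.*

### 4.2 Posterior concentration

Define
$$M=\sum_i\vartheta_i\mathbf 1\{Y_i=0\},\qquad D=\sum_i(Y_i\wedge a),\qquad \phi(t)=\mathbb E(\vartheta_i\mid Y_i=0,t).$$

**Theorem 6.** *For any nonrandom sequence of data with $N=o(n)$, the following hold under the posterior.*

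*(a) $t\to0$ in probability.*

*(b) If $N\to\infty$, then $M/D\to1$ and $n\phi(t)/D\to1$ in probability.*

*(c) If $D\to D_\infty<\infty$, then $M$ converges in law to $Ga(D_\infty+c,1)$.*

**Remark 7.** For $a>1$ we have $\phi(t)\sim\mu t$, so the posterior places $\tau$ at the order $\sqrt{N/n}$. For testing, Paul and Chakrabarti use the much smaller value $\hat\tau=\max(1,N)/n$. With this plug-in, the posterior mean of $M$ is $O_p(s^2/n)=o_p(s)$. Under their two-group prior with $np\to\infty$, the missed intensity is of order $s$. The plug-in credible bound then has coverage tending to zero after any fixed inflation. So the choice of $\tau$, which does not affect their risk bound, is decisive for coverage.

### 4.3 An expansion of the credible radius

Fix $q\in(0,1]$. Put $b(0)=0$ and, for $y\ge1$,
$$\nu(y)=\mathbb E\,G_{(y-a)_+}^q,\qquad b(y)=q^{-1}\{y-y^{1-q}\nu(y)\}.$$
Let $A(x)=\mathbb E_xd_q(Y,x)$, $B(x)=\mathbb E_xb(Y)$, $v=B-A$ and $V=\sum_iv(\theta_i)$.

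**Theorem 8.** *Consider a thin sequence.*

*(a) For every $a>0$, $R_q=\sum_iB(\theta_i)+o_p(s)$ and $T_q(\theta)=\sum_iA(\theta_i)+o_p(s)$.*

*(b) Suppose $a\ge1$ and $V=o(s)$. Put $H=q^{-1}s\rho_q(s/n)$ and $\omega=\sqrt s+V+H$. Then*
$$R_q-T_q(\theta)=V-H+\sqrt s\,(z_\gamma+Z_n)+o_p(\omega), \tag{3}$$
*where $Z_n=(N-s)/\sqrt s$ converges in law to $N(0,1)$.*

For $a\ge1$ the term $V$ is nonnegative (Lemma 10) and works in favour of coverage. The term $H$ works against it, because counts equal to one are not shrunk all the way to zero. The condition $a>1+q$ makes $H$ negligible relative to $V$ for every quasi-sparse sequence.

## 5 Concluding remarks and scope for future work

For counts, the tail index is the number of events that the posterior transfers from each occupied region to the empty ones. The tail robustness of Hamura, Irie and Sugasawa (2022) favours a small index, because a large count is biased by $a$. Our results show that honest uncertainty quantification requires a large one.

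The results are asymptotic, and we report no simulations. Except in the last assertion of Theorem 4, coverage is established only when $s\to\infty$. The uninflated sets are defined by divergence from the data; for other centres we have only Corollary 5. For $a\ge1$, the bound $R_1$ is conservative by a constant factor when a positive fraction of the nonzero counts exceed one. Unequal exposures and a hyperprior on $a$ remain to be studied.

## 6 Proofs

We begin with four lemmas. Since $\log u\le(u^q-1)/q\le u-1$,
$$0\le d_q(y,x)\le d_0(y,x)\le(y-x)^2/x. \tag{4}$$
Hence $\mathbb E_xd_0(Y,x)^2\le4$ for $x\ge1$. As $x\to\infty$, $2d_0(Y,x)$ converges in law to $\chi^2_1$. Using also $d_q(y,x)\le x+y/q$, we obtain
$$\lim_{x\to\infty}\mathbb E_xd_0(Y,x)=\tfrac12,\qquad \mathbb E_xd_q(Y,x)^2\le C(1\wedge x)\quad(q>0). \tag{5}$$

Given $t$, the coordinates are independent. A count has marginal probability $m_t(y)=\mathbb E[(tW)^ye^{-tW}]/y!$, and its mean has posterior density proportional to $x^{y-a-1}e^{-x}\ell(x/t)$. Put
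$$\psi_t(y)=t\,\partial_t\log m_t(y)=y-\mathbb E(\vartheta\mid y,t),\qquad r_q(t)=\mathbb E(\vartheta^q\mid1,t).$$

**Lemma 9.** *Let $q\in(0,1]$. As $t\to0$, the following hold.*

*(i) $\psi_t(y)\to y\wedge a$, uniformly in $y\ge1$.*

*(ii) Uniformly in $y\ge1$, $\mathbb E[d_q(y,\vartheta)\mid y,t]\to b(y)-y\wedge a$ and $\mathbb E[d_q(y,\vartheta)^2\mid y,t]=O(1)$. In particular $b$ is bounded. For $1\le y\le a$, the conditional variance of $d_q(y,\vartheta)$ tends to zero.*

*(iii) $\mathbb E[d_0(y,\vartheta)\mid y,t]$ is $O(1)$ uniformly in $y>a$, and is $O(\log(1/t))$ for $1\le y\le a$.*

*(iv) $\phi(t)$ is asymptotic to $\mu t$, $\ell_\infty t\log(1/t)$ or $\ell_\infty\Gamma(1-a)t^a$ according as $a>1$, $a=1$ or $a<1$. For $a\ge1$, $r_q(t)\sim\rho_q(\phi(t))$.*

*Proof.* Write $\ell(w)=\frac K{\Gamma(\alpha)}\int_0^\infty(w/u)^{a+\alpha}e^{-w/u}L(u)\,du/u$ and differentiate. This gives
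$$\ell_1(w):=w\ell'(w)=K\,\mathbb E[G_\alpha^a(a+\alpha-G_\alpha)L(w/G_\alpha)].$$
So $\ell_1$ is bounded. It tends to $0$ at infinity, since $\mathbb E[G_\alpha^a(a+\alpha-G_\alpha)]=0$.

First let $y>a$ and $G=G_{y-a}$. Then
$$m_t(y)=t^a\,\frac{\Gamma(y-a)}{y!}\,\mathbb E\ell(G/t),\qquad \psi_t(y)=a-\frac{\mathbb E\ell_1(G/t)}{\mathbb E\ell(G/t)}. \tag{6}$$
The shapes $y-a$ are bounded away from zero, so $G/t\to\infty$ in probability, uniformly in $y$. This proves (i) for these $y$. It also shows that the posterior density relative to the law of $G$ is bounded and tends to $1$ in $L^2$, uniformly in $y$.

Next, $\sup_{y>a}\mathbb Ed_0(y,G)^2<\infty$. Each term is finite, and for large $y$ the bound follows from (4) and the Cauchy–Schwarz inequality. Since $\mathbb Ed_q(y,G_{(y-a)_+})=b(y)-y\wedge a$ for every $y\ge1$, parts (ii) and (iii) follow for $y>a$.

Now let $1\le y\le a$. By Fatou's lemma, $\int x^{y-a-1}e^{-x}\ell(x/t)\,dx\to\infty$. For $k,\epsilon>0$, the integral $\int_\epsilon^\infty x^{k+y-a-1}e^{-x}\ell(x/t)\,dx$ stays bounded. Hence $\mathbb E(\vartheta^k\mid y,t)\to0$ for all $k>0$, which gives (i) and (ii). For (iii), use $\log(1/\vartheta)\le\log(1/t)+\log_+(1/W)$ and the boundedness of $w^y\log_+(1/w)$.

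Finally, for $k>0$, $\mathbb E[W^ke^{-tW}]$ is asymptotic to $\mathbb EW^k$, $\ell_\infty\log(1/t)$ or $\ell_\infty\Gamma(k-a)t^{a-k}$ according as $k<a$, $k=a$ or $k>a$. Part (iv) follows on substituting this into
$$\phi(t)=\frac{t\,\mathbb E[We^{-tW}]}{\mathbb Ee^{-tW}},\qquad r_q(t)=\frac{t^q\,\mathbb E[W^{1+q}e^{-tW}]}{\mathbb E[We^{-tW}]}.\qquad\square$$

**Lemma 10.** *Let $q\in(0,1]$. For all $x>0$,*
$$\Lambda^*B(x)>A(x),\qquad \Lambda^*B(x)\ge1-e^{-x}.$$
*As $x\to0$, $A(x)\sim\Lambda^*B(x)\sim x/q$. If $a\ge1$, then $v(x)\asymp(1\wedge x)^{1+q}$ on $(0,\infty)$. If $a>1+q$, then $v(x)\sim x^{1+q}/q$ as $x\to0$.*

*Proof.* Note that $1/\Lambda^*=1-\nu(1)$, and $\nu(1)\le(1-a)_+^q<1$. Put $\bar b(0)=0$ and $\bar b(y)=\{y-y^{1-q}(y-1)^q\}/q$ for $y\ge1$. The weighted AM–GM inequality gives $\bar b(y)\ge1$ for $y\geq 1$.

The identity $\mathbb E_x[Yf(Y)]=x\mathbb E_xf(Y+1)$ gives
$$qA(x)=x-x^{1+q}\,\mathbb E_x(Y+1)^{-q},\qquad q\,\mathbb E_x\bar b(Y)=x-x\,\mathbb E_x[Y^q(Y+1)^{-q}].$$
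The variables $Y^q$ and $(Y+1)^{-q}$ are strictly monotone in $Y$ in opposite directions, so their covariance is negative. Also $\mathbb E_xY^q\le x^q$. Therefore $\mathbb E_x\bar b(Y)>A(x)$. Both displayed inequalities of the lemma will follow once we show $\Lambda^*b\ge\bar b$.

If $a\ge1$, Jensen's inequality gives $\nu(y)\le(y-1)^q$, which suffices. For $a<1$ we use a theorem of Elezović, Giordano and Pečarić (2000): for $0<q<1$, the function $\{\Gamma(u+q)/\Gamma(u)\}^{1/q}-u$ decreases on $(0,\infty)$. It is constant for $q=1$. Hence
$$\nu(y)\le\{y-1+\nu(1)^{1/q}\}^q\le\{1-\nu(1)\}(y-1)^q+\nu(1)y^q .$$
The second step uses the convexity of $u\mapsto(y-1+u^{1/q})^q$, which is the $\ell_{1/q}$ norm of $((y-1)^q,u)$. Rearranging gives $b\ge\{1-\nu(1)\}\bar b$.

The behaviour of $A$ and $B$ at zero follows from the formula for $A$ and from $b(1)=1/(q\Lambda^*)$.

For $a\ge1$ we have $\nu(1)=0$. So, as $x\to0$,
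$$qv(x)=x^{1+q}(1+o(1))-2^{-q}\nu(2)x^2+O(x^3).$$
Here $\nu(2)\le1$, and $\nu(2)=0$ if $a\ge2$. This proves the claims about $v$ near zero. The function $v$ is continuous, positive and bounded. By (4), (5) and $B\ge1-e^{-x}$, its lower limit at infinity is at least $1/2$. $\square$

**Lemma 11.** *Consider a thin sequence and numbers $0<\xi_n=O(s/n)$. Suppose $\sum_i\theta_i\mathbf 1\{\theta_i\le Q\xi_n\}=o(s)$ for every fixed $Q$. Then, with probability tending to one,*
$$T_0(\theta)\le\tfrac34s+N_1\log(1/\xi_n).$$

*Proof.* Put $\tilde d(1,x)=x-1$, and $\tilde d(y,x)=d_0(y,x)$ for $y\ne1$. Then
$$T_0(\theta)-N_1\log\frac1{\xi_n}\le\sum_i\big[\tilde d(Y_i,\theta_i)-\mathbf 1\{Y_i=1\}\log Q\big]+\sum_{i:Y_i=1}\log_+\frac{Q\xi_n}{\theta_i}.$$
The function $\mathbb E_x\tilde d(Y,x)$ is continuous, is $O(x)$ at zero, and tends to $1/2$ at infinity by (5). We can therefore fix $Q$ so large that
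$$\mathbb E_x\tilde d(Y,x)-xe^{-x}\log Q\le\tfrac23(1-e^{-x})\quad\text{for all }x.$$
Also $\mathbb E_x\tilde d(Y,x)^2\le C(1\wedge x)$. So the first sum is at most $\frac23s+O_p(\sqrt s)$.

Since $\log u\le\sqrt u$, the mean of the second sum is at most $\sum_{\theta_i\le Q\xi_n}\sqrt{Q\xi_n\theta_i}$. By the Cauchy–Schwarz inequality this is at most $\{nQ\xi_n\,o(s)\}^{1/2}=o(s)$. $\square$

The next lemma uses a Poisson embedding, a device applied to prediction of the missing mass by Lladser, Gouet and Reeder (2011).

**Lemma 12.** *Let $g_k(\gamma)$ be the $(1-\gamma)$-quantile of $G_k$. For every $n$ and $\theta$,*
$$P_\theta\{T_1(\theta)>g_{N+1}(\gamma)\}\le\gamma.$$

*Proof.* Realize the counts as Poisson processes observed up to time $1$. Condition on the order in which the regions with $\theta_i>0$ record their first events, over all time. Let $U_j$ be the total intensity outside the first $j$ of these regions, so that $T_1(\theta)=U_N$. The successive waiting times are conditionally independent exponentials with rates $U_0>U_1>\cdots$.

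Let $k$ be the largest $j$ with $U_j>g_{j+1}(\gamma)$. If there is none, the event in question is empty. Otherwise it implies $N\le k$, which means that the first $k+1$ waiting times sum to more than $1$. This sum is stochastically at most $G_{k+1}/U_k$. The conditional probability is thus at most $P(G_{k+1}>U_k)\le\gamma$. $\square$

**Proof of Theorem 6.** (a) Fix a small $t_0$, and let $t\ge t_0$ and $t'\in[t_0/4,t_0/2]$, so that $t/t'\ge2$. For all $y\ge1$,
$$m_t(y)/m_{t'}(y)\le C(t/t')^a\le(t/t')^{C'}.$$
For $y>a$ this follows from (6). For $y\le a$ it holds because $m_t(y)/t^y$ decreases in $t$.

The function $m_t(0)=\mathbb E(1+t\lambda^2)^{-\alpha}$ is strictly decreasing, and it is at most $Ct^{-\epsilon_0}$ by (A2). Hence $m_t(0)/m_{t'}(0)\le(t/t')^{-\epsilon}$ for some $\epsilon=\epsilon(t_0)>0$. For large $n$, the likelihood ratio of $t$ to $t'$ is therefore at most $2^{-\epsilon n/2}$. The interval $[t_0/4,t_0/2]$ has positive prior mass, so $\Pi(t\ge t_0\mid Y)\to0$.

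(b) and (c). Put
$$h(t)=t\pi_2(t)\prod_{i:Y_i\ge1}m_t(Y_i),\qquad \Psi(t)=\sum_{i:Y_i\ge1}\psi_t(Y_i).$$
The posterior of $t$ is proportional to $h(t)m_t(0)^{n-N}dt/t$. For $z>-1$ we have $\mathbb E(e^{-z\vartheta}\mid0,t)=m_{(1+z)t}(0)/m_t(0)$. Rescaling $t$ gives, for any interval $I$ sufficiently near zero, the exact identity
$$\mathbb E\big[e^{-zM}\mathbf 1\{t\in I\}\mid Y\big]=\mathbb E\Big[\frac{h(t/(1+z))}{h(t)}\,\mathbf 1\Big\{\frac t{1+z}\in I\Big\}\ \Big|\ Y\Big]. \tag{7}$$
Let $z$ stay in a compact subset of $(-1,\infty)$. By (A3) and the mean value theorem in $\log t$, as $t\to0$,
$$\frac{h(t/(1+z))}{h(t)}=(1+o(1))\,(1+z)^{-c-\Psi(\tilde t)} \tag{8}$$
for some $\tilde t$ between $t$ and $t/(1+z)$.

By (a), we can take $I=(0,\epsilon_n]$ with $\epsilon_n\to0$ and $\Pi(t\in I\mid Y)\to1$. Lemma 9(i) gives $\Psi(\tilde t)=D(1+o(1))$. Taking $z\ge0$ fixed proves (c). Taking $z=u/D$ with $u\ge0$ gives $\mathbb E(e^{-uM/D}\mid Y)\to e^{-u}$ when $N\to\infty$. So $M/D\to1$.

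Given $t$, the variable $M$ has mean $\bar M=(n-N)\phi(t)$. Its variance is at most $(n-N)\mathbb E(\vartheta^2\mid0,t)=\bar Mr_1(t)$, and $r_1$ is bounded near zero. By Chebyshev's inequality, $\sqrt M-\sqrt{\bar M}$ is bounded in posterior probability. Hence $n\phi(t)/D\to1$. $\square$

Along a thin sequence $N/s\to1$ in probability, because $\operatorname{Var}N\le s$. Theorem 6(a,b) therefore applies to the random data, in probability.

**Proof of Theorem 8.** Write $T_q(\vartheta)=M+S$, where $S=\sum_{i:Y_i\ge1}d_q(Y_i,\vartheta_i)$.

(a) By Lemma 9(ii), as $t\to0$ the conditional mean of $S$ is $\sum_ib(Y_i)-D+o(N)$, and its conditional variance is $O(N)$. Theorem 6 now gives
$$T_q(\vartheta)=\sum_ib(Y_i)+o_p(s). \tag{9}$$
The same expansion then holds for the quantile $R_q$. Both $\sum_ib(Y_i)$ and $T_q(\theta)$ have variance $O(s)$, by the boundedness of $b$ and by (5). This proves (a).

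(b) We have $\omega=o(s)$. By Lemma 10, $\mathbb EN_2\le\sum_i(1\wedge\theta_i)^2\le CV$. For the posterior calculation it therefore suffices to treat nonrandom data with $N_1\sim s$ and $N_2=O(\omega)$. Then $D\sim s$. Passing to a subsequence, we may assume $s/\omega^2\to\sigma^2\in[0,1]$.

Choose $t_n\to0$ with $\phi(t_n)\sim s/n$. By Theorem 6 and Lemma 9(iv), $t/t_n\to1$ in posterior probability. Let $\epsilon_n\to0$ so slowly that $\omega\epsilon_n\to\infty$ and $\Pi(|\log(t/t_n)|\le\epsilon_n/2\mid Y)\to1$. Take $I=\{t:|\log(t/t_n)|\le\epsilon_n\}$.

We have $\psi_t(1)=1-r_1(t)$, and $\rho_1=O(\rho_q)$ at zero. By Lemma 9(i,iv), uniformly for $|\log(t/t_n)|\le2\epsilon_n$,
$$\Psi(t)=D-N_1r_1(t)+o(N_2)=D^*+o(\omega),\qquad D^*:=D-s\rho_1(s/n)\sim s.$$
Apply (7) and (8) with $z=u/\omega$, for any fixed real $u$. This gives
$$\mathbb E\big[e^{-u(M-D^*)/\omega}\mathbf 1\{t\in I\}\mid Y\big]=\exp\big[D^*\{z-\log(1+z)\}+o(1)\big]\to e^{u^2\sigma^2/2}.$$
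So the posterior law of $(M-D^*)/\omega$ tends to $N(0,\sigma^2)$.

Given $t\in I$, the variance of $S$ is $o(N_1)+O(N_2)=o(s)$. Its mean is
$$\sum_ib(Y_i)-D+N_1\{r_1(t)-r_q(t)/q\}+o(N_2)=\sum_ib(Y_i)-D^*-H+o(\omega).$$
Adding $M$ and taking quantiles, we obtain for the random data
$$R_q=\sum_ib(Y_i)-H+z_\gamma\sqrt s+o_p(\omega). \tag{10}$$

It remains to compare $\sum_ib(Y_i)$ with $T_q(\theta)$. Put
$$\eta_i=b(Y_i)-d_q(Y_i,\theta_i)-\mathbf 1\{Y_i\ge1\}.$$
Then $\eta_i=-\theta_i$ if $Y_i=0$, and $\eta_i=\theta_i^q/q-\theta_i$ if $Y_i=1$. If $Y_i\ge2$ and $\theta_i\le1$, then $|\eta_i|\le CY_i$. Together with (5) for $\theta_i>1$, this gives $\mathbb E\eta_i^2\le C(1\wedge\theta_i)^{1+q}$. By Lemma 10, $\operatorname{Var}\sum_i\eta_i=O(V)=o(s)$. Hence
$$\sum_ib(Y_i)-T_q(\theta)=V+(N-s)+o_p(\sqrt s).$$
With (10), this proves (3). Finally, $N$ is a sum of independent indicators with variance $s-O(V)\sim s$, so $Z_n$ is asymptotically standard normal. $\square$

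In what follows, a *flat vector with parameters $(k,s)$* has $k$ coordinates equal to $x$ and the rest zero, where $k(1-e^{-x})=s$.

**Proof of Theorem 3.** (a) By Theorem 8(a),
$$\Lambda R_q-T_q(\theta)=\sum_i\{\Lambda B(\theta_i)-A(\theta_i)\}+o_p(s).$$
If $\Lambda>\Lambda^*$, Lemma 10 shows that the sum is at least $(\Lambda/\Lambda^*-1)s$. If $\Lambda<\Lambda^*$ and $\max_i\theta_i\to0$, the sum is asymptotic to $(\Lambda/\Lambda^*-1)s/q$, which is negative.

(b) Let $a>1$. Since $d_0\ge0$ and $\vartheta_i=tW_i$,
$$T_0(\vartheta)\ge M+\sum_{i:Y_i=1}\{\log(1/t)-1-\log_+W_i\}.$$
We have $N\le D\le aN$. By Theorem 6, $M\ge s(1+o_p(1))$, and $t\le Cs/n$ with probability tending to one. Also $\mathbb E(\log_+^2W\mid1,t)=O(1)$, because $\mathbb E(W\log_+^2W)<\infty$. By Chebyshev's inequality there is a constant $C_1$ such that, along every thin sequence and with probability tending to one,
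$$R_0\ge0.9\,s+N_1\log\frac n{C_1s}. \tag{11}$$
For $\Lambda>1$, Lemma 11 applies with $\xi_n=(C_1s/n)^\Lambda$, since $n\xi_n=o(s)$. Together with (11), it shows that the coverage tends to one.

Now let $a\le1$. Take the flat vector with $k=\lceil n/\log n\rceil$ and $s=\sqrt n$. Then $N_1/s\to1$ in probability, and
$$T_0(\theta)\ge N_1\{\log(1/x)-1\}=(1+o_p(1))\,s\log(n/s).$$
If $a<1$, Theorem 6 and Lemma 9(iii) give $R_0=O_p(s)$, and the claim follows.

If $a=1$, the same results show that counts other than $1$ contribute $O_p(s)$ to $T_0(\vartheta)$. Moreover, for $j=0,1,2$,
$$\mathbb E[W(\log W)^je^{-tW}]\sim\ell_\infty\frac{\log^{j+1}(1/t)}{j+1}.$$
So $d_0(1,\vartheta)=\vartheta-1+\log(1/t)-\log W$ has conditional mean asymptotic to $\frac12\log(1/t)$, and conditional variance $O(\log^2(1/t))$. By Theorem 6 and Lemma 9(iv), $\log(1/t)/\log(n/s)\to1$ in probability. Hence $R_0=(\frac12+o_p(1))\,s\log(n/s)$, and the coverage tends to zero for $\Lambda<2$. $\square$

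**Proof of Theorem 1.** (a) Let $q=0$, and take $\xi_n=C_1s/n$. Then
$$\sum_i\theta_i\mathbf 1\{\theta_i\le Q\xi_n\}\le Q\xi_n|J_n|+o(s)=o(s).$$
By Lemma 11 and (11), the coverage tends to one.

Let $q>0$, and pass to a subsequence along which $V/s$ converges. If the limit is positive, the coverage tends to one by Theorem 8(a). Otherwise (3) applies. Eventually $\sum_{i\in J_n}(1\wedge\theta_i)\ge s/2$. Lemma 10 and Jensen's inequality give
$$V\ge C^{-1}\sum_{i\in J_n}(1\wedge\theta_i)^{1+q}\ge C^{-1}|J_n|^{-q}(s/2)^{1+q}.$$
Since $a>1+q$, we have $H=O(n^{-q}s^{1+q})=o(V)$. Thus
$$R_q-T_q(\theta)=V(1+o_p(1))+\sqrt s\,\{z_\gamma+Z_n+o_p(1)\}.$$
This is nonnegative with probability at least $1-\gamma-o(1)$.

(b) If $q=0$ or $a<1$, apply Theorem 3 with $\Lambda=1$. In the remaining case, $q>0$ and $1\le a\le1+q$, so $\rho_q(u)/u^q\to\infty$ as $u\to0$. Take $s=n^{3/4}$, and choose $k=o(n)$ so large that $(s/k)^q=o(\rho_q(s/n))$. For the flat vector with these parameters, $V\asymp s(s/k)^q=o(H)$. Also $H/\sqrt s\ge s^{3/2}/n\to\infty$. By (3), $R_q-T_q(\theta)=-H(1+o_p(1))$.

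(c) For $q>0$, use (9) and the boundedness of $b$. For $q=0$, Theorem 6 and Lemma 9(iv) give $M=O_p(s)$ and $\log(1/t)=O_p(\log(n/s))$. The bound follows from Lemma 9(iii) and Markov's inequality. $\square$

**Proof of Theorem 4.** As $u\to0$, $\rho_q(u)-u^q$ is asymptotic to a positive multiple of $\rho_q(u)$. For $a>1+q$ this uses the strict inequality $\mathbb EW^{1+q}>\mu^{1+q}$. Also, $\rho_q$ increases near zero.

For the constant vector with $s=s_n$, Lemma 10 gives $V=q^{-1}s(s/n)^q+o(H)$. (When $a\le1+q$, both $V$ and $s(s/n)^q$ are $o(H)$.) So (3) becomes
$$\{R_q-T_q(\theta)\}/\sqrt s=z_\gamma+Z_n-\Delta_n+o_p(1+\Delta_n).$$
The coverage at this vector tends to $\Phi(z_\gamma-\Delta)$.

For the matching lower bound we may assume $\Delta<\infty$. Take any sequence with $s\to\infty$ and $s\le s_n$. Then $H=O(\sqrt s)$. Along a subsequence with $V/\sqrt s\to\infty$, the coverage tends to one by the two parts of Theorem 8. We may therefore assume $V=O(\sqrt s)$, so that $\omega=O(\sqrt s)$. We claim that
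$$V\ge q^{-1}s(s/n)^q-o(H). \tag{12}$$
For $a\le1+q$ this follows from $V\ge0$. For $a>1+q$, fix $\epsilon>0$. Only $O(V)=o(s)$ coordinates exceed $\epsilon$, so the others sum to at least $s(1-o(1))$. By Jensen's inequality,
$$V\ge(1-o(1))\,s(s/n)^q\inf_{0<x\le\epsilon}\frac{v(x)}{x^{1+q}}.$$
Letting $\epsilon\to0$ and using Lemma 10 proves (12).

It follows that $\liminf(V-H)/\sqrt s\ge-\Delta$. By (3), the coverage is at least $\Phi(z_\gamma-\Delta)-o(1)$.

Finally let $q=1$ and $c\ge1$. Only sequences with bounded $s$ remain to be treated. Then $N$ is tight and $D+c\ge N+1$. By Theorem 6(c), for every $\gamma'\in(\gamma,1)$ we have $R_1\ge g_{N+1}(\gamma')$ with probability tending to one. By Lemma 12, the coverage is at least $1-\gamma'-o(1)$. Let $\gamma'\downarrow\gamma$, and note that $1-\gamma\ge\Phi(z_\gamma-\Delta)$. $\square$

**Proof of Corollary 5.** Condition on the data, on $\tau$ and on all the $\lambda_i$. The coordinates with $Y_i=0$ are then $\vartheta_i=u_iX_i$, where $u_i=\lambda_i^2\tau^2/(1+\lambda_i^2\tau^2)$ and $X_i\sim Ga(\alpha,1)$. The sums below run over these coordinates.

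Put $\zeta=(1-\gamma)/4$, and choose $\epsilon>0$ with $\sup_xP(|\sqrt{G_\alpha}-x|\le\epsilon)\le\zeta$. By Markov's inequality, with probability at least $1-3\zeta$ we have both
$$\sum u_i\mathbf 1\{|\sqrt{X_i}-\hat x_i/\sqrt{u_i}|\le\epsilon\}\le\tfrac12\sum u_i\qquad\text{and}\qquad M\le\frac\alpha\zeta\sum u_i .$$
On this event, $\|\sqrt\vartheta-\hat x\|^2\ge\epsilon^2\zeta M/(2\alpha)$. Since $3\zeta<1-\gamma$, Theorem 6 gives a constant $c_1>0$ such that $\hat r^2\ge c_1s$ with probability tending to one.

By (9) and Theorem 8(a), for large $C$ the set $\{x:T_{1/2}(x)\le Cs\}$ has posterior mass tending to one in probability, and it contains $\theta$ with probability tending to one. It then meets the credible ball, whose posterior mass is at least $1-\gamma$. The triangle inequality gives
$$\|\sqrt\theta-\hat x\|\le\hat r+2\sqrt{Cs}\le\big(1+2\sqrt{C/c_1}\big)\hat r.\qquad\square$$
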